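# THE WORST-CASE COMPLEXITY OF MANIFOLD SAMPLING FOR L1 OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of the manifold sampling algorithm of Larson, Menickelly, and Wild for minimizing $\|F(x)\|_1$, where $F:\mathbb R^n\to\mathbb R^r$ has a bounded Lipschitz Jacobian. With fully linear models, $O(\epsilon^{-2})$ iterations make the usual linearized criticality measure smaller than $\epsilon$. Coming within $\epsilon$ of a point with a subgradient of norm below $\epsilon$ takes $O(\epsilon^{-4})$ iterations. Our lower bounds concern linear models with exact trust-region steps. Both exponents are attained on $3\times3$ linear systems, for every sampling rule. With center sampling and exact or forward-difference Jacobians, the second task takes $\Theta(3^r\epsilon^{-4})$ trial evaluations in the worst case. A change to one test lowers the exponent from 4 to 3. No rule for choosing the trust-region radii can lower it further, provided that the original acceptance tests are kept, the models are accurate, and the sample sets are well spread. The same planar example shows that Goldstein's idealized method needs $\Omega(\epsilon^{-3})$ steps for every sequence of radii.

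**Key words.** Composite Nonsmooth Optimization, Manifold Sampling, Worst-Case Complexity, Goldstein Subdifferential

**AMS subject classifications.** 90C56, 49J52, 90C60

## 1. Introduction.

We ask how much work the manifold sampling algorithm of Larson, Menickelly, and Wild [14] needs to find an approximately stationary point of

$$f(x)=\|F(x)\|_1,\qquad F:\mathbb R^n\to\mathbb R^r. \tag{1.1}$$

We add a gradient bound to the smoothness hypothesis of [14].

**ASSUMPTION 1.** *Each $\nabla F_i$ is $L_i$-Lipschitz and has norm at most $K_i$. Set $L=\sum_iL_i$ and $K=\sum_iK_i$.*

It is proved in [14] that cluster points of the iterates are Clarke stationary. Section 4.3 of that paper leaves open the algorithm's worst-case complexity and its comparison with the methods of [7]. We answer both questions for two measures,

$$\Psi(x)=\max_{\|d\|\le1}\left\{f(x)-\|F(x)+\nabla F(x)^Td\|_1\right\},\qquad \nu(x)=\inf_u\max\left\{\|u-x\|,\operatorname{dist}(0,\partial f(u))\right\}.$$

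The first is used in [7] and in the experiments of [14]. The second asks for a small subgradient at a nearby point, which is what the termination certificate of [14, Lemma 9] is meant to detect. Given Jacobians, the prox-linear method reaches $\nu<\epsilon$ in $O(\epsilon^{-2})$ iterations [6].

Section 2 recalls the algorithm and earlier work. In Section 3 we show that, with fully linear models, manifold sampling reaches $\Psi<\epsilon$ in $O(\epsilon^{-2})$ iterations and $\nu<\epsilon$ in $O(\epsilon^{-4})$ iterations. Squaring the gradient norm in the acceptability test improves the latter bound to $O(\epsilon^{-3})$.

The remaining sections give matching lower bounds for linear models with exact trust-region steps. The examples depend on $\epsilon$, but their dimension and the bounds on $K$, $L$, and $f(x^0)$ do not. Section 4 shows that the exponents 2 and 4 are attained for every sampling rule. It also shows that center sampling, with exact or forward-difference Jacobians, can visit a fixed fraction of all $3^r$ sign patterns in each of $\Omega(\epsilon^{-4})$ iterations.

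Section 5 contains the main lower bound. The method may now choose its radii freely, with full knowledge of $F$, but its steps must still pass the acceptance tests of [14]. With accurate models and well-spread samples, it needs $\Omega(\epsilon^{-3})$ iterations on a problem with $n=2$ and $r=4$. Within this class, the exponent 4 can therefore be improved to 3 and no further.

## 2. Background.

Unmarked norms are Euclidean, and $\mathcal B(x,\Delta)$ is a closed ball. The columns of $\nabla F$ are the gradients $\nabla F_i$.

### 2.1. Sign Patterns and Subgradients.

The *pattern* $\mathbf{sign}(u)\in\{-1,0,1\}^r$ lists the signs of the entries of $F(u)$. Define

$$\Sigma(u)=\{p\in[-1,1]^r:\langle p,F(u)\rangle=f(u)\}.$$

The Clarke subdifferential is $\partial f(u)=\nabla F(u)\Sigma(u)$; see [14, (2.4)]. The Goldstein subdifferential $\partial_\Delta f(x)$ is the convex hull of the sets $\partial f(u)$ for $u\in\mathcal B(x,\Delta)$.

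### 2.2. The Algorithm.

The parameters are $\eta_1,\kappa_{\rm d},\gamma_{\rm dec}\in(0,1)$, $\gamma_{\rm inc}\ge1$, and $\eta_2,\Delta_0\in(0,\infty)$.

**Algorithm 1: Iteration $k$ of manifold sampling [14].**

1. Build a model $M$ of $F$. Choose a set $S\subseteq\{-1,0,1\}^r$ with
$$\Sigma(x^k)\cap\{-1,0,1\}^r\subseteq S\subseteq\bigcup_{u\in\mathcal B(x^k,\Delta_k)}\Sigma(u).$$
The vectors $\nabla M(x^k)p$ with $p\in S$ are the *generators*.
2. Let $g^k$ be the shortest vector in the convex hull of the generators. If the *acceptability test*
$$\Delta_k<\eta_2\|g^k\| \tag{2.1}$$
fails, the iteration is unsuccessful; go to Step 5.
3. Compute a trial step $s$ with $\|s\|\le\Delta_k$. Evaluate $F(x^k+s)$ and add $p=\mathbf{sign}(x^k+s)$ to $S$. If this creates a new generator, return to Step 2.
4. The iteration is successful if and only if
$$\rho_k=\frac{\langle F(x^k)-F(x^k+s),p\rangle}{\langle M(x^k)-M(x^k+s),p\rangle}>\eta_1. \tag{2.2}$$
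5. After a success, set $(x^{k+1},\Delta_{k+1})=(x^k+s,\gamma_{\rm inc}\Delta_k)$. Otherwise, set $(x^{k+1},\Delta_{k+1})=(x^k,\gamma_{\rm dec}\Delta_k)$.

A *sampling rule* is any way of choosing $S$ in Step 1. *Center sampling* takes the smallest permitted set. *Sampling from* a finite set $Y_k\subset\mathcal B(x^k,\Delta_k)$ adds to it the patterns of the points of $Y_k$. Outside the inner loop, $S$ and $g^k$ denote their final values.

For general models, the step rule and parameter restrictions of [14] ensure that the denominator in (2.2) is at least $\frac{\kappa_{\rm d}}2\|g^k\|\Delta_k$; see [14, (3.6)]. Our upper bounds count completed iterations. They use only this inequality and the following consequence of full linearity.

**ASSUMPTION 2.** *In every iteration, $\|F-M\|_1\le\kappa_{\rm f}\Delta_k^2$ on $\mathcal B(x^k,\Delta_k)$, and $\sum_i\|\nabla F_i(x^k)-\nabla M_i(x^k)\|\le\kappa_{\rm g}\Delta_k$.*

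All the variants tested in [14] use affine models. In the *linear version* of Algorithm 1, $M$ is affine and the trust-region subproblem is solved exactly, so that $s=-\Delta_kg^k/\|g^k\|$. The projection inequality then gives

$$\langle v,s\rangle\le-\Delta_k\|g^k\|\quad\text{for every generator }v. \tag{2.3}$$

In particular, the denominator in (2.2) is at least $\Delta_k\|g^k\|$, and the fallback step of [14] is never used. Every trial but the last creates a generator, so an iteration of the linear version evaluates at most $3^r$ trial points.

### 2.3. Related Work.

Manifold sampling was extended to more general outer functions in [10, 15] and given a primal form in [13]. These papers prove asymptotic convergence. We know of no published complexity bound for the algorithm of [14]. The possibility that the inner loop exhausts all selection functions is noted in [15].

For methods that solve a nonsmooth subproblem, $O(\epsilon^{-2})$ bounds for $\Psi$ are known with derivatives [1] and without them [3, 7]. Bounds for $\nu$ are usually stated through the gradient of the Moreau envelope, whose norm dominates $\nu$ when the envelope parameter is small. The subgradient method needs $O(\epsilon^{-4})$ steps [4], and Li and Pan [16] give a matching black-box lower bound for weakly convex functions. Kornowski [12] gives black-box lower bounds for Goldstein stationarity. Such bounds do not apply to methods that see $F$ and $\nabla F$, for which the exponent 2 is attainable [6].

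A short Goldstein subgradient need not indicate a short Clarke subgradient nearby. Examples are given by Shamir [17] and by Tian, Zhou, and So [18], the latter including a convex polyhedral one. Gebken [8] shows how kinks that approach each other cause this effect, and quantifies it near minimizers. Our examples use the same local mechanism. The new point is to sustain it along a whole run, for every sampling rule in Section 4.1 and for every radius rule in Section 5. Kong and Lewis [11] study how to choose the radii in Goldstein's method [9] under local growth conditions. Corollary 9 gives the optimal exponent for (1.1) without such conditions.

## 3. Upper Bounds.

### 3.1. An Unconditional Certificate.

Lemma 9 of [14] assumes that all sampled patterns are active at a single point. We remove that hypothesis at the cost of a square root. The last step of the proof is a standard variational argument; compare [5].

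**LEMMA 1.** *Let Assumption 1 hold and let $\Delta>0$. Let $w$ lie in the convex hull of the sets $\Sigma(u)$, $u\in\mathcal B(x,\Delta)$, and put $\gamma=\|\nabla F(x)w\|$. Then*

$$\Psi(x)\le\gamma+2K\Delta,\qquad \nu(x)\le\gamma+(1+2K+L/2)\sqrt\Delta.$$

*Proof.* If $p\in\Sigma(u)$ and $\|u-x\|\le\Delta$, then $\langle p,F(x)\rangle\ge f(u)-K\Delta\ge f(x)-2K\Delta$. The same lower bound holds for $w$. Since $w\in[-1,1]^r$,

$$\|F(x)+\nabla F(x)^Td\|_1\ge\langle w,F(x)+\nabla F(x)^Td\rangle\ge f(x)-2K\Delta-\gamma\|d\|.$$

This proves the first claim.

The left side exceeds $f(x+d)$ by at most $L\|d\|^2/2$. With $\lambda=\gamma+(1+2K+L/2)\sqrt\Delta$, we obtain

$$f(x+d)+\lambda\|d\|\ge f(x)+\Delta\qquad\text{when }\|d\|=\sqrt\Delta.$$

Thus $f+\lambda\|\cdot-x\|$ attains its minimum over $\mathcal B(x,\sqrt\Delta)$ at an interior point $u$. There $\operatorname{dist}(0,\partial f(u))\le\lambda$ and $\|u-x\|\le\lambda$. ∎

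In Algorithm 1 we have $g^k=\nabla M(x^k)w$ for such a $w$. Under Assumption 2, the lemma therefore applies with $\gamma\le\|g^k\|+\kappa_{\rm g}\Delta_k$.

### 3.2. Counting Iterations.

The next two estimates come from [14, Lemmas 3 and 4].

**LEMMA 2.** *A successful iteration decreases $f$ by at least $\frac{\eta_1\kappa_{\rm d}}2\|g^k\|\Delta_k$, and by at least $\eta_1\|g^k\|\Delta_k$ in the linear version. Under Assumption 2, an iteration that fails in Step 4 has $\|g^k\|\le4\kappa_{\rm f}\Delta_k/(\kappa_{\rm d}(1-\eta_1))$.*

*Proof.* The numerator in (2.2) is at most $f(x^k)-f(x^k+s)$, which gives the first statement. Under Assumption 2 the numerator and denominator differ by at most $2\kappa_{\rm f}\Delta_k^2$, which gives the second. ∎

The theorem now follows by the usual trust-region counting argument [1, 7].

**THEOREM 3.** *Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$. For every sampling rule, Algorithm 1 produces an iterate with*

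*(i) $\Psi(x^k)<\epsilon$ within $O(\epsilon^{-2})$ iterations;*

*(ii) $\nu(x^k)<\epsilon$ within $O(\epsilon^{-4})$ iterations;*

*(iii) $\nu(x^k)<\epsilon$ within $O(\epsilon^{-3})$ iterations, if (2.1) is replaced by*

$$\Delta_k<\eta_2\min\{\|g^k\|,\|g^k\|^2\}. \tag{3.1}$$

*The constants depend only on $K$, $L$, $\kappa_{\rm f}$, $\kappa_{\rm g}$, $f(x^0)$, and the parameters.*

*Proof.* Suppose that the relevant measure is at least $\epsilon$ for all $k<N$. On an unsuccessful iteration, Lemma 2 or the failed acceptability test bounds $\|g^k\|$ by a multiple of $\Delta_k$. In case (iii) the bound is a multiple of $\max\{\Delta_k,\sqrt{\Delta_k}\}$.

By Lemma 1, there is a constant $A\ge1$ such that unsuccessful iterations satisfy $\Psi(x^k)\le A\Delta_k$ in case (i), and $\nu(x^k)\le A\max\{\Delta_k,\sqrt{\Delta_k}\}$ in the other cases. Only these iterations reduce the radius. Hence

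$$\Delta_k\ge\Delta_{\min}:=\min\{\Delta_0,\gamma_{\rm dec}(\epsilon/A)^q\}\qquad(k\le N),$$

where $q=1$ in case (i) and $q=2$ otherwise.

By Lemma 2 and (2.1), each success decreases $f$ by at least a constant times $\Delta_{\min}^2$. With (3.1), the decrease is at least a constant times $\Delta_{\min}^{3/2}$. Since $f\ge0$, the number $N_{\rm s}$ of successes obeys the stated bound in each case. Finally, $\Delta_N\ge\Delta_{\min}$ gives

$$(N-N_{\rm s})\log(1/\gamma_{\rm dec})\le N_{\rm s}\log\gamma_{\rm inc}+\log(\Delta_0/\Delta_{\min}), \tag{3.2}$$

which bounds $N$. ∎

## 4. Lower Bounds for Algorithm 1.

From now on we consider the linear version. We take $\epsilon$ below a threshold that depends only on the parameters and on a constant $P$. Set

$$c_0=\eta_2/\eta_1,\qquad c_1=2c_0+\sqrt{160c_0},\qquad P\ge\max\{1,c_1^2\},\qquad \ell=P\epsilon.$$

In this section $P=\max\{1,c_1^2\}$. One observation excludes long steps in all our examples.

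**LEMMA 4.** *Suppose that $f\ge\underline f$, where $\underline f$ is affine and $\|\nabla\underline f\|\le2\epsilon$. If $f(x^k)-\underline f(x^k)\le160\epsilon\ell$ and iteration $k$ is successful, then $\Delta_k\le c_1\sqrt P\,\epsilon\le\ell$.*

*Proof.* Lemma 2 and (2.1) give

$$\Delta_k^2/c_0\le f(x^k)-f(x^{k+1})\le160P\epsilon^2+2\epsilon\Delta_k.$$

Therefore $\Delta_k\le(2c_0+\sqrt{160c_0P})\epsilon$. ∎

### 4.1. Iterations.

Let $\delta_0=6\epsilon\ell/(\gamma_{\rm dec}\eta_2)$. Choose $\delta\in[\delta_0,2\delta_0]$ so that $\eta_2\delta$ is not of the form $\Delta_0\gamma_{\rm inc}^i\gamma_{\rm dec}^j$ with integers $i,j\ge0$. Thus $\delta=\Theta(\epsilon^2)$. For $x=(t,y,z)$, define

$$F_1=2+2\epsilon t+2y-\delta z,\qquad F_2=2y,\qquad F_3=3\epsilon t+y-4\epsilon\ell, \tag{4.1}$$

and let $x^0=(0,5\epsilon\ell,0)$. This is a nonsingular linear system with $K\le6$, $L=0$, and $f(x^0)\le3$. Two of its generators cancel in the $(t,y)$ plane, and the algorithm follows the small slope that remains.

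**THEOREM 5.** *Apply the linear version to (4.1) with $M=F$ and any sampling rule. For small $\epsilon$,*

$$\nu(x^k)\ge\epsilon\quad\text{and}\quad\Psi(x^k)\ge\delta\qquad\text{for all }k\le N:=\lfloor1/(\eta_2\delta^2)\rfloor.$$

*Hence the exponents in Theorem 3(i) and (ii) are sharp.*

Taylor models, finite differences, and full-rank linear interpolation or regression all give $M=F$ here.

*Proof.* We show by induction that, for $k\le N$,

$$x^k=(0,5\epsilon\ell,z_k),\qquad0\le z_k\le k\eta_2\delta,\qquad\Delta_k\ge\gamma_{\rm dec}\eta_2\delta\ge6\epsilon\ell. \tag{4.2}$$

This holds for $k=0$. Assume it for some $k\le N$, so that $\delta z_k\le1$.

On $\mathcal B(x^k,\ell)$ we have $F_1>0$, and $F_3\ge0$ implies $y>0$. For $\Delta_k\le\ell$, the only possible generators are therefore

$$v^+=(5\epsilon,5,-\delta),\quad(2\epsilon,4,-\delta),\quad(-\epsilon,3,-\delta),\quad(-\epsilon,1,-\delta),\quad v^-=(-\epsilon,-1,-\delta).$$

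They belong to the patterns $(1,1,1)$, $(1,1,0)$, $(1,1,-1)$, $(1,0,-1)$, and $(1,-1,-1)$, respectively. Every subgradient on this ball has first entry $-\epsilon$ or second entry at least 3. Since $\ell\ge\epsilon$, we have $\nu(x^k)\ge\epsilon$. The direction $d=(0,0,1)$ gives $\Psi(x^k)\ge\delta$.

The function

$$\underline f=F_1-F_2/2-F_3=2+4\epsilon\ell-\epsilon t-\delta z$$

is a minorant of $f$, with gap $17\epsilon\ell$ at $x^k$. By Lemma 4, the iteration is unsuccessful if $\Delta_k>\ell$.

Now let $\Delta_k\le\ell$. The generator $v^+$ belongs to $x^k$ and is always present. If $v^-$ is absent, then $g^k$ has second entry at least 1 and other entries of order at most $\epsilon$. In that case (2.1) holds, and the trial point has $y\le5\epsilon\ell-0.9\Delta_k<0$. This adds $v^-$.

All generators have third entry $-\delta$. Once $v^-$ is present, it follows that

$$g^k=(v^++5v^-)/6=(0,0,-\delta).$$

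If $\Delta_k\ge\eta_2\delta$, the iteration is unsuccessful. Otherwise the trial point $x^k+(0,0,\Delta_k)$ has the same pattern as $x^k$, and $\rho_k=1$. Since $\eta_2\delta<\ell$, the iteration succeeds exactly when $\Delta_k<\eta_2\delta$. This preserves (4.2). ∎

Inequality (3.2), with $\Delta_{\min}=\gamma_{\rm dec}\eta_2\delta$, shows that $\Omega(\epsilon^{-4})$ of these iterations succeed. On each of them, $\Delta_k$ and $\|g^k\|$ are $O(\epsilon^2)$ while $\nu(x^k)\ge\epsilon$. The square root in Lemma 1 is therefore also sharp.

### 4.2. Function Evaluations.

We next add components that leave this run unchanged but lengthen its inner loops. As in many worst-case examples [2], we prescribe their values at the points that the algorithm will visit.

**THEOREM 6.** *Consider the linear version with center sampling and exact or forward-difference Jacobians. There are constants $c,C,\epsilon_0>0$, depending only on the parameters, with the following property. For every $r\ge4$ and $0<\epsilon\le\epsilon_0$, there are a smooth $F:\mathbb R^4\to\mathbb R^r$ and a point $x^0$ with $K,L,f(x^0)\le C$ such that at least $c\,3^r\epsilon^{-4}$ distinct trial points are evaluated before any iterate satisfies $\nu<\epsilon$.*

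This matches the upper bound on trial evaluations given by Theorem 3(ii).

*Proof.* Let $(z_k,\Delta_k)_{k\le N}$ be the run in Theorem 5. Introduce a fourth variable $\xi$, and put $x^k=(0,5\epsilon\ell,z_k,0)$. Set

$$m=r-3,\qquad J=3^m-1,\qquad\theta=\gamma_{\rm dec}\eta_2aJ/200.$$

Here $a>0$ is sufficiently small in terms of $\epsilon$, $r$, and this finite run.

Fix a smooth $\omega$ with $\omega(\tau)=\tau+2$ for $\tau\ge-1$ and $\omega(\tau)=0$ for $\tau\le-3$. Subtract $aJ\xi/3$ from $F_1$, and append the components

$$F_{3+i}=a3^{i-1}\big(\theta\,\omega(\xi/\theta)+Q_i(z,\xi)\big),\qquad i=1,\dots,m.$$

The smooth functions $Q_i$ are chosen below. They have compact support in $\{\xi<-3\theta\}$, and their gradients and Hessians have norm at most 1. For small $a$ we then have

$$K\le7,\qquad f(x^0)\le3,\qquad L\le1+100\|\omega''\|_\infty/(\gamma_{\rm dec}\eta_2).$$

On $\{\xi\ge-\theta\}$ the map $F$ is affine and the new components are positive. In particular, forward differences at $x^k$ are exact.

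*Generators.* Give a pattern $q$ of the new components the index $j=\sum_i3^{i-1}(q_i+1)$. This is a bijection onto $\{0,\dots,J\}$, and points with $\xi\ge-\theta$ have index $J$. We need the generators

$$v_j^+=\big(5\epsilon,5,-\delta,a(j-5J/6)\big),\qquad v^-=(-\epsilon,-1,-\delta,aJ/6).$$

The first has initial signs $(1,1,1)$ and index $j$. The second has initial signs $(1,-1,-1)$ and index $J$.

Put $b_j=a(J-j)/6$. The segment $[v^-,v_j^+]$ consists of the vectors $(\epsilon\mu,\mu,-\delta,aj/6-\mu b_j)$ with $-1\le\mu\le5$. For small $a$, its shortest vector is

$$g_j=(\epsilon\mu_j,\mu_j,-\delta,h_j),\qquad \mu_j=\frac{aj}6\,\frac{b_j}{1+\epsilon^2+b_j^2},\qquad h_j=\frac{aj}6\,\frac{1+\epsilon^2}{1+\epsilon^2+b_j^2}.$$

The numbers $h_j$ are strictly increasing, and $g_0=(0,0,-\delta,0)$. For $i\ge j$,

$$\langle v_i^+-v_j^+,g_j\rangle=a(i-j)h_j\ge0.$$

Thus $g_j$ remains shortest when any generators $v_i^+$ with $i>j$ are added.

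*Choice of the $Q_i$.* For each successful iteration $k<N$ of the original run and each $J/2\le j\le J$, let

$$u^{k,j}=x^k-\Delta_kg_j/\|g_j\|.$$

For small $a$, the first three components of $F$ are positive at these points, $h_j\ge aj/12$, and $\|g_j\|\le2\delta$. By (4.2), the $\xi$ coordinate of $u^{k,j}$ is then at most $-\gamma_{\rm dec}\eta_2aJ/48<-4\theta$.

The $(z,\xi)$ coordinates of these points are pairwise distinct. Indeed, $z\in(z_k,z_{k+1})$ determines $k$, and $\xi/(z-z_k)=-h_j/\delta$ determines $j$. Sums of disjoint bump functions can therefore take arbitrary prescribed signs at these points, including zero. Choose the $Q_i$ so that $u^{k,j}$ has index $j-1$ for $j>J/2$, and index $0$ for $j=J/2$. Scaling the $Q_i$ gives the required derivative bounds without changing any sign.

*The run.* We verify by induction that the iterates and radii are $x^k$ and $\Delta_k$. For small $a$, Lemma 4 still applies to $F_1-F_2/2-F_3$, so iterations with $\Delta_k>\ell$ fail.

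If $\Delta_k\le\ell$, the only initial generator is $v_J^+$. The first trial point has $y<0$ and $|\xi|\le\ell aJ/30\le\theta$. It adds $v^-$, and the shortest vector becomes $g_J$.

By the choice of $\delta$, no radius equals $\eta_2\delta$. Also, $\|g_J\|\to\delta$ as $a\to0$. For small $a$, each of the finitely many iterations with $\eta_2\delta<\Delta_k\le\ell$ therefore fails (2.1).

If $\Delta_k<\eta_2\delta$, then (2.1) holds throughout the loop. The loop evaluates $u^{k,J},\dots,u^{k,J/2}$ and adds $v_{J-1}^+,\dots,v_{J/2}^+,v_0^+$. The next trial point is $x^{k+1}$. Its generator $v_J^+$ is already present, and $\rho_k=1$. This completes the induction.

Each of the $\Omega(\epsilon^{-4})$ successful iterations thus evaluates $J/2+1\ge3^r/54$ of the distinct points $u^{k,j}$. Finally, for small $a$ we still have $F_1>0$ on $\mathcal B(x^k,\ell)$. The added terms do not affect the first two entries of any subgradient there, so $\nu(x^k)\ge\epsilon$ as before. ∎

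## 5. A Lower Bound for Every Radius Rule.

Theorems 3(iii) and 5 show that the original control of the radius is suboptimal. We now bound what any other control can gain.

A *free-radius method* runs Steps 1–4 of the linear version with an arbitrary $\Delta_k>0$. The radius may depend on $F$ and on the whole past, but it is fixed before the current sample is drawn. The method may always stay at $x^k$. It may move, to $x^k+s$, only when the iteration is successful. This class contains the linear version with either (2.1) or (3.1).

We require the usual scaling of the model error,

$$\sum_i\|\nabla M_i(x^k)-\nabla F_i(x^k)\|\le\kappa L\Delta_k, \tag{5.1}$$

where $\kappa$ depends only on the scheme that builds the models. Exact Jacobians have $\kappa=0$. Forward differences with increment $\Delta_k$ have $\kappa=\sqrt n/2$. The next assumption makes precise what we mean by well-spread samples.

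**ASSUMPTION 3.** *The method samples from $Y_k$. There is a $\beta>0$ such that, for every unit vector $d$ and every $\sigma>0$, conditionally on the past and on $\Delta_k$,*

$$\Pr\big(|\langle d,u-x^k\rangle|\le\sigma\Delta_k\text{ for all }u\in Y_k\big)\le\beta\sigma.$$

In the plane, this holds with $\beta=\sqrt2$ if $Y_k$ contains $x^k+\Delta_ke_1$ and $x^k+\Delta_ke_2$. It holds with $\beta=4/\pi$ if $Y_k$ contains a fresh uniform point of the ball. Adding points preserves the assumption, so it covers the sampling rules of the variants DMS and SMS in [14]. We treat center sampling separately.

### 5.1. The Example.

Fix a smooth $5$-periodic function $\Phi$ with $1\le\Phi\le50$ and $\Phi(\tau)=45-10\tau$ on $[0,4]$. Let $\phi(t)=\epsilon\ell\,\Phi(t/\ell)$. For $x=(t,y)$, define

$$F_1=2-\epsilon t-2\phi(t)+y,\qquad F_2=2y,\qquad F_3=y-\phi(t),\qquad F_4=y+\phi(t). \tag{5.2}$$

Here $L=4\|\Phi''\|_\infty/P$. Choose $P\ge\max\{1,c_1^2\}$, depending only on $\eta_1$, $\eta_2$, and $\kappa$, so large that

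$$L\le1,\qquad\kappa Lc_1\sqrt P\le1/10. \tag{5.3}$$

Start from $x^0=(0,y_0)$ with $0<y_0<\epsilon\ell$, and write $x^k=(t_k,y_k)$. For small $\epsilon$ we have $K\le6$ and $f(x^0)\le3$.

Wherever $F_1>0$,

$$f(t,y)=2-\epsilon t+y+2|y|+2\max\{|y|-\phi(t),0\}. \tag{5.4}$$

Elsewhere the right side is a lower bound for $f$. Hence

$$E(x):=f(x)-(2-\epsilon t)\ge|y|\qquad\text{everywhere}.$$

The graph of $f$ is a valley whose floor $y=0$ descends with slope $\epsilon$. Its walls steepen at $|y|=\phi(t)$.

Call $x$ *inner* if $|y|<\phi(t)$, and define

$$\mathcal C=\{x:t\le1/\epsilon,\ E(x)\le160\epsilon\ell\}.$$

For small $\epsilon$, an inner point with $t\le1/\epsilon$ has $F_1>0$ and $E\le150\epsilon\ell$. Within distance $1/2$ of $\mathcal C$ we have $F_1\ge1/2-\epsilon/2-260\epsilon\ell>0$.

By (5.4), a subgradient in that region has second entry at least 3 if $y>0$, and at most $-1$ if $y<0$. On $y=0$ the subdifferential is $\{-\epsilon\}\times[-1,3]$. Thus no point within distance $1/2$ of $\mathcal C$ has a subgradient of norm below $\epsilon$, and

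$$\nu\ge\epsilon\quad\text{on }\mathcal C. \tag{5.5}$$

The *traps* are the intervals $[5j\ell,(5j+4)\ell]$, $j\in\mathbb Z$, on which $\phi'=-10\epsilon$. Where $F_1>0$ there are seven patterns. The table lists their vectors $\nabla F(x)p$ when the $t$ coordinate of $x$ lies in a trap.

| Region | $(p_2,p_3,p_4)$ | $\nabla F(x)p$ | Inner |
|---|---|---|---|
| $y>\phi$ | $(1,1,1)$ | $(19\epsilon,5)$ | no |
| $y=\phi$ | $(1,0,1)$ | $(9\epsilon,4)$ | no |
| $0<y<\phi$ | $(1,-1,1)$ | $(-\epsilon,3)$ | yes |
| $y=0$ | $(0,-1,1)$ | $(-\epsilon,1)$ | yes |
| $-\phi<y<0$ | $(-1,-1,1)$ | $(-\epsilon,-1)$ | yes |
| $y=-\phi$ | $(-1,-1,0)$ | $(9\epsilon,-2)$ | no |
| $y<-\phi$ | $(-1,-1,-1)$ | $(19\epsilon,-3)$ | no |

Suppose that $v=(v_t,v_y)$ is within $\epsilon/10$ of a noninner vector in the table, that $v'$ is within $\epsilon/10$ of any vector in the table, and that $v_yv'_y<0$. Then

$$\frac v{|v_y|}+\frac{v'}{|v'_y|}=(\alpha,0),\qquad\alpha\ge\Big(\frac{8.9}{5.1}-\frac{1.1}{0.9}\Big)\epsilon>0. \tag{5.6}$$

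Consequently, no step that increases $t$ has a negative inner product with both $v$ and $v'$. In a trap, one noninner pattern is enough to block motion along the valley.

### 5.2. Analysis.

We first show that a method can neither jump over the traps nor climb around them. Call a step *steep* if

$$f(x^k)-f(x^{k+1})\ge\tfrac{\eta_1}2\|x^{k+1}-x^k\|.$$

Call it *flat* if $t_k$ lies in a trap, $t_{k+1}>t_k$, and the step is not steep.

**LEMMA 7.** *Let $x^0,\dots,x^N$ start as above, with $f(x^k)$ nonincreasing and $t_k<1/\epsilon$ for $k<N$. Suppose that every step from $\mathcal C$ has length at most $\ell$, and that every flat step from $\mathcal C$ starts at an inner point. Then, for small $\epsilon$, we have $x^k\in\mathcal C$ for all $k<N$. If also $t_N\ge1/\epsilon$, the flat steps have total length at least $1/(4\epsilon)$.*

*Proof.* We use the following fact twice. If a sequence with steps of length at most $\ell$ crosses a trap from left to right, then its steps that start in that trap and increase $t$ have total length at least $3\ell$. Indeed, the increasing steps cover the trap, and those that start to its left cover at most its first $\ell$ units.

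For $1\le k\le N$, let $\bar t_k$ be the largest $t_i$ among the inner points $x^i$ with $i<k$. It exists because $x^0$ is inner. Let $i_0$ attain the maximum. Monotonicity of $f$ gives

$$E(x^k)\le E(x^{i_0})+\epsilon(t_k-\bar t_k)\le150\epsilon\ell+\epsilon(t_k-\bar t_k).$$

For the first claim, it therefore suffices to show that $t_k\le\bar t_k+10\ell$.

Suppose that $k$ is the first index at which this fails. All earlier points lie in $\mathcal C$. All earlier steps thus have length at most $\ell$, and $t_k\le\bar t_k+11\ell$.

The interval $(\bar t_k,\bar t_k+10\ell)$ contains a whole trap, which is crossed between indices $i_0$ and $k$. By the definition of $\bar t_k$, no $x^i$ with $i<k$ in that trap is inner. The increasing steps from the trap are therefore steep. Using $E(x^k)\ge0$, we get

$$\tfrac32\eta_1\ell\le f(x^{i_0})-f(x^k)\le E(x^{i_0})+\epsilon(t_k-\bar t_k)\le161\epsilon\ell.$$

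This is false for small $\epsilon$, which proves the first claim.

If $t_N\ge1/\epsilon$, at least $\lfloor1/(5\epsilon\ell)\rfloor$ traps are crossed. The increasing steps from traps then have total length at least $3/(5\epsilon)-3\ell\ge1/(2\epsilon)$. All steep steps together have length at most $2f(x^0)/\eta_1\le1/(4\epsilon)$. Subtracting proves the second claim. ∎

**THEOREM 8.** *Fix $\eta_1$, $\eta_2$, and $\kappa$, and let $\epsilon$ be small. Apply to (5.2) any free-radius method that satisfies (5.1).*

*(i) Under Assumption 3, for every $N$,*

$$\Pr\Big(\min_{k\le N}\nu(x^k)<\epsilon\Big)\le400\beta P\epsilon^3N.$$

*(ii) Suppose instead that the method uses center sampling, with exact Jacobians or with forward differences of increment $\Delta_k$. Fix a countable set of permitted radii, such as the positive rationals. For all but countably many $y_0\in(0,\epsilon\ell)$, every run has $\nu(x^k)\ge\epsilon$ for all $k<1/(800P\epsilon^3)$.*

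*Proof.* Consider a nonzero step $s$ from $x^k\in\mathcal C$. Lemma 4, with $\underline f=2-\epsilon t$, gives

$$\|s\|=\Delta_k\le c_1\sqrt P\,\epsilon\le\ell.$$

On the trust region, $F_1>0$ and at most one other component vanishes at any point. Thus $S$ contains only patterns from the table.

Suppose that the step is flat. By (5.1) and (5.3), each generator is within $\epsilon/10$ of its vector in the table. If all their second entries had the same sign, then $\|g^k\|\ge0.9$, and the step would be steep by Lemma 2. So both signs occur.

A noninner pattern in $S$ would now give two generators that satisfy (5.6). This contradicts (2.3), because $s$ increases $t$. Hence every pattern in $S$ is inner. In particular, $x^k$ and all sample and trial points of this iteration are inner. Their $y$ coordinates differ by at most $100\epsilon\ell$.

Let $k_*$ be the first index with $t_{k_*}\ge1/\epsilon$, or $\infty$ if there is none. We have verified the hypotheses of Lemma 7 for every finite $N\le k_*$. By (5.5), $\nu(x^k)\ge\epsilon$ for $k<k_*$. If $k_*$ is finite, the flat steps before it have total length at least $1/(4\epsilon)$.

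(i) Let $X_k=\Delta_k$ if $k<k_*$ and step $k$ is flat, and let $X_k=0$ otherwise. Apply Assumption 3 with $d=(0,1)$ and $\sigma=100\epsilon\ell/\Delta_k$. Whatever the radius, the conditional expectation of $X_k$ is at most $\Delta_k\beta\sigma=100\beta\epsilon\ell$. Markov's inequality gives

$$\Pr(k_*\le N)\le\Pr\Big(\sum_{k<N}X_k\ge\frac1{4\epsilon}\Big)\le400\beta P\epsilon^3N.$$

(ii) For these models, $\nabla M(x^k)$ depends only on $t_k$ and $\Delta_k$. By induction, $x^k-x^0$ is determined by the earlier radii, final pattern sets, and decisions to move, through a formula that does not involve $y_0$. There are only countably many such finite records. After excluding countably many $y_0$, we therefore have $y_k\ne0$ in every run.

A flat step before $k_*$ then begins with a single generator $v$, and $|v_y|\ge\|v\|/2$. Its first trial changes $y$ by at least $\Delta_k/2$. Hence $\Delta_k\le200\epsilon\ell$, and $k_*\ge1/(800\epsilon^2\ell)$. ∎

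Theorem 3(iii) attains the exponent 3 with any of these sampling rules. The test (3.1) is therefore optimal in order among the methods covered by Theorem 8.

### 5.3. Goldstein's Method.

Complete knowledge of the nearby subgradients does not remove the obstacle. Goldstein's method takes $g^k$ to be the shortest vector of $\partial_{\Delta_k}f(x^k)$. It sets $x^{k+1}=x^k-\Delta_kg^k/\|g^k\|$, or stays at $x^k$ if $g^k=0$. It has no acceptance tests, and each step decreases $f$ by at least $\Delta_k\|g^k\|$ [9].

**COROLLARY 9.** *For small $\epsilon$ and every sequence of positive radii, Goldstein's method on (5.2) has $\nu(x^k)\ge\epsilon$ for all $k<1/(200P\epsilon^3)$. Conversely, under Assumption 1 and for $\epsilon\le1$, a suitable constant radius gives $\nu(x^k)<\epsilon$ within $O(\epsilon^{-3})$ steps.*

*Proof.* Let $x^k\in\mathcal C$. Some $t'$ in a trap is within $\ell/2$ of $t_k$. If $\Delta_k>\ell$, the ball contains $(t',0)$ and $(t',\pm51\epsilon\ell)$. These points supply the subgradients $(-\epsilon,0)$, $(19\epsilon,5)$, and $(19\epsilon,-3)$, so $g^k=0$. Every step from $\mathcal C$ therefore has length at most $\ell$.

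Suppose that the step is flat. The ball must meet $y=0$, since otherwise $\|g^k\|\ge1$. Thus $(-\epsilon,3)$ and $(-\epsilon,-1)$ lie in $\partial_{\Delta_k}f(x^k)$. The step has a negative inner product with every element of this set. By (5.6), the ball contains no noninner point with $t=t_k$. Hence $x^k$ is inner and $\Delta_k\le50\epsilon\ell$. Lemma 7 and (5.5) give the lower bound.

For the converse, write $g^k=\sum_j\lambda_j\nabla F(u^j)p^j$ as a convex combination, with $u^j\in\mathcal B(x^k,\Delta)$ and $p^j\in\Sigma(u^j)$. Lemma 1 applies to $w=\sum_j\lambda_jp^j$ with $\gamma\le\|g^k\|+L\Delta$. Take $\sqrt\Delta=\epsilon/(2+4K+4L)$. Then $\nu(x^k)\ge\epsilon$ implies $\|g^k\|\ge\epsilon/2$, and the step decreases $f$ by at least $\epsilon\Delta/2$. ∎

## 6. Discussion.

The comparison left open in [14] depends on the stationarity measure. For $\Psi$, manifold sampling has the same iteration exponent as the composite method of [7]. For $\nu$, its exponent is that of the subgradient method and twice that of the prox-linear method. Both examples exploit the fact that the search direction uses the slope $\nabla M(x^k)p$ of a sampled piece but ignores its gap $f(x^k)-\langle p,F(x^k)\rangle$. A piece with a gap of order $\epsilon^2$ can then block a descent of slope $\epsilon$.

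The lower bounds assume exact arithmetic, and the added components in Theorem 6 are very small. They do not conflict with the short inner loops reported in practice [15]. They also do not cover the primal method of [13], whose subproblem retains the gaps.

Theorem 8 leaves room for sampling rules that select patterns from the values of $F$. On (5.2), a rule that samples only just across the valley floor can avoid the blocking patterns. We do not know whether such a rule can attain the exponent 2 for every function satisfying Assumption 1.

## REFERENCES

[1] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011).

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010).

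[3] D. Davar and G. N. Grapiglia, *TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization*, arXiv:2410.09165, 2024.

[4] D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim., 29 (2019).

[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Nonsmooth optimization using Taylor-like models: Error bounds, convergence, and termination criteria*, arXiv:1610.03446, 2016.

[6] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019).

[7] R. Garmanjani, D. Júdice, and L. N. Vicente, *Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case*, SIAM J. Optim., 26 (2016).

[8] B. Gebken, *Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods*, arXiv:2410.01382, 2024.

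[9] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program., 13 (1977).

[10] K. A. Khan, J. Larson, and S. M. Wild, *Manifold sampling for optimization of nonconvex functions that are piecewise linear compositions of smooth components*, SIAM J. Optim., 28 (2018).

[11] S. Kong and A. S. Lewis, *Lipschitz minimization and the Goldstein modulus*, arXiv:2405.12655, 2024.

[12] G. Kornowski, *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780, 2026.

[13] J. Larson and M. Menickelly, *Structure-aware methods for expensive derivative-free nonsmooth composite optimization*, arXiv:2207.08264, 2022.

[14] J. Larson, M. Menickelly, and S. M. Wild, *Manifold sampling for L1 nonconvex optimization*, Preprint ANL/MCS-P5392-0915, Argonne National Laboratory, revised 2016.

[15] J. Larson, M. Menickelly, and B. Zhou, *Manifold sampling for optimizing nonsmooth nonconvex compositions*, SIAM J. Optim., 31 (2021).

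[16] J. Li and S. Pan, *Optimal oracle complexity for weakly convex optimization*, arXiv:2608.03246, 2026.

[17] O. Shamir, *Can we find near-approximately-stationary points of nonsmooth nonconvex functions?*, arXiv:2002.11962, 2020.

[18] L. Tian, K. Zhou, and A. M.-C. So, *On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions*, arXiv:2112.09002, 2021.
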